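\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf Robust Two-Sided Boundary Stabilization of Markov-Jumping Hyperbolic PDEs with Arbitrarily Large Quasi-Analytic Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper designs a boundary controller for $n+m$ coupled linear hyperbolic partial differential equations (PDEs) whose parameters undergo large Markov jumps. The controller is a static linear full-state feedback that acts on all incoming components at both ends and does not use the mode. The speeds are constant in space, keep their signs, and range over an arbitrary compact set away from zero. The in-domain couplings range over an arbitrary bounded set of a quasi-analytic class, for instance of real-analytic functions. If the jump rates are bounded and one of the two boundary reflections is known, we prove that a single feedback gives any prescribed mean-square decay rate for all these systems at once. If both reflections are uncertain, the same holds under an explicit bound on the product of the two errors. Neither quasi-analyticity nor the second actuated end can be dropped. Every non-quasi-analytic Denjoy--Carleman class contains a system that no adapted inputs stabilize in mean square, and with one actuated end there is such a system with spatially constant couplings.
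\end{abstract}

\section{Introduction}

Coupled hyperbolic partial differential equations (PDEs) describe road traffic, canals and pipelines, which are usually actuated at their ends~\cite{BC}. When the coefficients are known, backstepping stabilizes these systems however strong the in-domain couplings are, from one end~\cite{CVKB,DVK,HDVK} or from both~\cite{VK,AD}. The method extends to coefficients that are known functions of time~\cite{CHOS}, and adaptive versions treat unknown time-invariant ones~\cite{AA}. A coefficient that jumps at random is harder to handle, because an input must travel through the domain before it takes effect and the plant may change in the meantime. The basic question is whether boundary feedback can cope with jumps that are not small.

Amin et al.~\cite{AHB} and Prieur et al.~\cite{PGW} gave sufficient conditions for the stability of switched hyperbolic systems. Wang et al.~\cite{WWL} and Zhang and Prieur~\cite{ZP} treated Markov jumps by matrix inequalities. Auriol et al.~\cite{APK} applied a nominal backstepping law to a $2\times2$ system with random parameters. Zhang, Auriol and Yu~\cite{ZAY}, whose paper is our starting point, did so for a $3+1$ system actuated at one end. Their condition asks that the parameters be close to the nominal ones in expectation, and conditions of this type also appear in~\cite{ZYAP,ZAY2}. Zhang et al.~\cite{ZCYL} recently included an input delay under a uniform small-mismatch condition. In the deterministic case, Bastin et al.~\cite{BCH} characterized the robustness of backstepping observer-controllers to small errors in the speeds. In all these backstepping results the controller is fixed first, and the admissible uncertainty is whatever it happens to tolerate.

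The main result of this paper is that, with actuation at both ends, the uncertainty can be prescribed first. Take any bounds on the speeds, on the jump rates, and on the couplings in a quasi-analytic class, and suppose that one boundary reflection is known. Then one static linear feedback stabilizes every system within these bounds, at any prescribed rate. It uses neither the mode, nor the transition rates, nor nominal values of the speeds and couplings. For constant or exponential couplings its gain is given in closed form. To our knowledge the result is new even without jumps, where it is a simultaneous stabilization theorem. We also prove that quasi-analyticity is the exact regularity threshold among Denjoy--Carleman classes, and that no such theorem holds for the one-sided actuation of~\cite{ZAY}.

The proof uses three classical ideas: exponentially weighted energies~\cite{CAB}, high-gain control of minimum-phase systems~\cite{LO}, and the weakness at high frequency of the coupling between counter-convecting waves~\cite{NRL}, which we exploit by a normal-form correction in the spirit of~\cite{Sh}. The new ingredient is a weak norm in which the transport equation keeps its energy balance and the couplings stay bounded, while the interval behaves as if it were very short.

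The rest of the paper proceeds as follows. Section II describes the system and the uncertainty. Section III gives the controller and states the results. Section IV proves the stabilization theorem by a Lyapunov analysis. Section V contains the counterexamples.

\section{Problem Statement}

We consider, for $(x,t)\in[0,1]\times\mathbb R^+$, the system
\begin{align}
\partial_t w(x,t)+\Lambda(t)\partial_x w(x,t)=\Sigma(x,t)w(x,t),\label{sys}
\end{align}
with the boundary conditions
\begin{align}
w^+(0,t)=Q(t)w^-(0,t)+U^+(t),\qquad w^-(1,t)=R(t)w^+(1,t)+U^-(t).\label{bc}
\end{align}
Here $w=(w^+,w^-)\in\mathbb R^n\times\mathbb R^m$ with $n,m\ge1$, the inputs are $U^+\in\mathbb R^n$ and $U^-\in\mathbb R^m$, and
\begin{align*}
\Lambda=\mathrm{Diag}\{\lambda_1,\dots,\lambda_{n+m}\}=\begin{bmatrix}\Lambda^+&0\\0&-\Lambda^-\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}\Sigma^{++}&\Sigma^{+-}\\ \Sigma^{-+}&\Sigma^{--}\end{bmatrix},
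\end{align*}
with $\Lambda^\pm$ positive. The system of~\cite{ZAY} is the case $n=3$, $m=1$, $\Sigma^{--}=0$, $U^+=0$. We write $|\cdot|$ for the Euclidean and induced matrix norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. Integrals without limits are over $(0,1)$, and $\check f(x)=f(1-x)$.

Let $M=(M_l)_{l\ge0}$ be a positive log-convex sequence with $M_0=1$. It is called \emph{quasi-analytic} if
\begin{align}
\sum_{l\ge1}\frac{M_{l-1}}{l\,M_l}=\infty.\label{qa}
\end{align}
We use the Denjoy--Carleman theorem~\cite[Theorems 1.3.5 and 1.3.8]{Ho} in the following form, for smooth functions satisfying $|f^{(l)}|\le B\,l!\,M_l$ for some $B$ and all $l$. If \eqref{qa} holds, such a function is zero as soon as all its derivatives vanish at one point. If \eqref{qa} fails, there is a nonzero nonnegative such function with compact support in $(0,1)$. The sequences $M_l=\varrho^{-l}$, $\varrho>0$, are quasi-analytic and describe the real-analytic functions. The Gevrey sequences $M_l=(l!)^s$, $s>0$, are not quasi-analytic.

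Fix $M$, numbers $0<\underline\lambda\le\overline\lambda$ and $B,\sigma,q,r\ge0$, and matrices $Q_0,R_0$. The uncertainty set $\mathscr S$ consists of all modes $\mathscr X=(\Lambda,\Sigma(\cdot),Q,R)$ such that, for all $i,k,l$ and $x$,
\begin{align}
&\underline\lambda\le|\lambda_i|\le\overline\lambda,\qquad |\Sigma_{ik}^{(l)}(x)|\le B\,l!\,M_l,\label{S1}\\
&\Sigma^{++}(x)+\Sigma^{++}(x)^{\mathsf T}\le2\sigma I_n,\qquad \Sigma^{--}(x)+\Sigma^{--}(x)^{\mathsf T}\le2\sigma I_m,\label{S2}\\
&\big|(\Lambda^+)^{\frac12}(Q-Q_0)(\Lambda^-)^{-\frac12}\big|\le q,\qquad \big|(\Lambda^-)^{\frac12}(R-R_0)(\Lambda^+)^{-\frac12}\big|\le r.\label{S3}
\end{align}
Any finite family of modes with couplings real-analytic on $[0,1]$ lies in such a set, with $M$ quasi-analytic.

A \emph{path} is a right-continuous piecewise constant map $\mathscr X:\mathbb R^+\to\mathscr S$ with a finite number $\mathcal N(t)$ of jumps in each interval $(0,t]$. The state is not reset at the jumps. In the stochastic setting, $\mathscr X(t)$ is a Markov process with finitely many modes in $\mathscr S$, whose transition rates satisfy $\sum_{j\ne i}\tau_{ij}(t)\le\tau^\star$. Then $\mathcal N(t)$ is stochastically dominated by a Poisson variable of mean $\tau^\star t$, so that
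\begin{align}
\mathbb E\,\mathrm e^{s\mathcal N(t)}\le\exp\big(\tau^\star t(\mathrm e^s-1)\big),\qquad s\ge0.\label{poisson}
\end{align}

\section{Controller Design}

In this section we define the gain kernel and the control law, check that the closed loop is well-posed, and state the results.

\subsection{Gain kernel}

The design parameters are an integer $N\ge2$ and numbers $\vartheta\in(-1,1)$, $\nu>0$ and $\kappa\ge4$. Define
\begin{align}
c_l=\frac{M_1}{4^l\,l!\,M_{l+1}},\qquad \mathcal L=\sum_{l=0}^N(-1)^lc_l^2\,\partial_x^{2l}.\label{cl}
\end{align}
Let $J$ solve the constant-coefficient ordinary differential equation $\mathcal LJ=0$ with
\begin{align}
J^{(l)}(0)=J^{(l)}(1)=0\quad(l\le N-2),\qquad J^{(N-1)}(0)=1,\qquad J^{(N-1)}(1)=(-1)^{N-1}\vartheta.\label{J}
\end{align}
This Dirichlet problem has a unique solution because $\mathcal L$ is coercive on $H_0^N(0,1)$. The gain kernel is the smooth scalar function
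\begin{align}
K=\Psi^{(N)}-(\partial_x+\kappa)^N\Psi,\qquad \Psi(x)=\mathrm e^{-\nu x}J(x).\label{K}
\end{align}

\subsection{Control law}

Each component is fed back to its own incoming boundary through the same kernel:
\begin{align}
U^+(t)=-Q_0w^-(0,t)+\int K(x)w^+(x,t)\,dx,\qquad
U^-(t)=-R_0w^+(1,t)+\int K(1-x)w^-(x,t)\,dx.\label{law}
\end{align}
This is a high-gain law for the outputs $\int\Psi w^+$ and $\int\check\Psi w^-$, which have relative degree $N$. Section IV shows that these outputs are the incoming traces of the system in a weak norm.

\begin{lem}\label{wp}
For each mode, the closed-loop operator $\mathcal Aw=-\Lambda w'+\Sigma w$, defined on the $H^1$ functions satisfying \eqref{bc} and \eqref{law}, generates a $C_0$-semigroup on $L^2$. Hence for each path and each $w_0\in L^2$ the closed loop has a unique solution in $C(\mathbb R^+;L^2)$.
\end{lem}
\begin{proof}
Use the equivalent norm $\|\mathrm e^{kx}w^+\|^2+\|\mathrm e^{k(1-x)}w^-\|^2$. The incoming traces are bounded by a constant times the outgoing traces and $\|w\|$. The outgoing traces carry the weight $\mathrm e^{2k}$. Integration by parts therefore shows that $\mathcal A-s$ is dissipative for $k$ and then $s$ large. The equation $(s+1-\mathcal A)w=g$ is a system of $n+m$ ordinary differential equations with $n+m$ linear side conditions. It has at most one solution by dissipativity, hence exactly one. The Lumer--Phillips theorem applies, and we concatenate the semigroups along the path.
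\end{proof}

\subsection{Mean-square exponential stabilization}

\begin{thm}\label{main}
Let $M$ be quasi-analytic, and let $\omega>0$ satisfy
\begin{align}
qr<\mathrm e^{-2(\omega+\sigma)/\underline\lambda}.\label{cond}
\end{align}
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there are $N,\vartheta,\nu,\kappa$ and $C$ such that, for every path in $\mathscr S$ and every $w_0\in L^2$, the solution of \eqref{sys}, \eqref{bc}, \eqref{law} satisfies
\begin{align}
\|w(t)\|\le C\,\mathrm e^{-\omega t+\epsilon\mathcal N(t)}\|w_0\|,\qquad t\ge0.\label{pathwise}
\end{align}
\item[(ii)] For all $\tau^\star,p>0$ there are $N,\vartheta,\nu,\kappa$ and $C$ such that, for every Markov process in $\mathscr S$ with total rates at most $\tau^\star$ and every $w_0\in L^2$,
\begin{align}
\mathbb E\|w(t)\|^p\le C^p\mathrm e^{-p\omega t}\|w_0\|^p,\qquad t\ge0.
\end{align}
\item[(iii)] If $M_l=\varrho^{-l}$ with $\varrho>1$, then (i) and (ii) also hold when $K$ is given by \eqref{K} with
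\begin{align}
J(x)=\frac{x^{N-1}(1-x)^N}{(N-1)!}.\label{Jexp}
\end{align}
\end{enumerate}
\end{thm}

There is no restriction on $B$, $\overline\lambda/\underline\lambda$ or $\tau^\star$. If one reflection is known, then $qr=0$ and every rate $\omega$ is allowed, however large the jumps of the other reflection are. Case (iii) covers any finite family of entire couplings, such as constants and exponentials.

The next theorem shows that the two structural hypotheses are needed. An input is \emph{adapted} if its paths are locally square integrable and it is progressively measurable for a filtration $(\mathcal F_t)$ with respect to which $\mathscr X$ is Markov. This includes nonlinear, dynamic and mode-dependent controllers.

\begin{thm}\label{neg}
Let $n=m=1$, $\Lambda=\mathrm{Diag}\{1,-1\}$ and $R=0$. Let $\Sigma$ jump between $\Sigma_1=0$ and $\Sigma_2=A\Delta$, $A>0$, with $\tau_{12}=\tau_{21}=1$. Consider either of the following cases.
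\begin{enumerate}
\item[(a)] Both inputs are available, $Q=0$, and $\Delta=\chi(x)\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, where $\chi\ge0$ is continuous, nonzero and compactly supported in $(0,1)$.
\item[(b)] $U^+=0$, $Q=1$, and $\Delta=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$.
\end{enumerate}
There are $c,T>0$, independent of $A$, such that for $w_0=(1,1)$, either initial mode and all adapted inputs,
\begin{align}
\mathbb E\|w(kT)\|^2\ge c\,(cA^2)^k,\qquad k=0,1,2,\dots\label{lower}
\end{align}
In particular, the system is not mean-square stabilizable when $A$ is large.
\end{thm}

Say that a Markov-jumping system \eqref{sys}--\eqref{bc} is \emph{of class $M$} if it has finitely many modes and bounded rates, its couplings satisfy \eqref{S1} for some $B$, and one of $Q$, $R$ is the same in all modes.

\begin{cor}\label{dich}
For all $n,m\ge1$ the following are equivalent.
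\begin{enumerate}
\item[(1)] $M$ is quasi-analytic.
\item[(2)] Every system of class $M$ is mean-square exponentially stabilized, at any prescribed rate, by a law of the form \eqref{law}.
\item[(3)] For every system of class $M$ and every initial state there are adapted inputs $U^\pm$ with $\mathbb E\|w(t)\|^2\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{main} gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is clear. If (1) fails, the Denjoy--Carleman theorem provides a function $\chi$ for which the system of Theorem~\ref{neg}(a) is of class $M$. We take $A$ large and add uncoupled components, and (3) fails.
\end{proof}

Theorem~\ref{main} is proved in the next section and Theorem~\ref{neg} in Section V.

\section{Lyapunov Analysis}

The Lyapunov functional has three parts: a weighted energy in a weak norm, a weighted energy in $L^2$, and a finite-rank term attached to the high-gain loop. Throughout this section $M$ is quasi-analytic.

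We first normalize the reflection errors. We may increase $q$ and $r$ to positive values that still satisfy \eqref{cond}. Multiplying $w^-$ by $\sqrt{q/r}$ changes $B$, $Q_0$ and $R_0$, but preserves $\sigma$ and the form of \eqref{law} with the same $K$. So we assume that
\begin{align}
q=r<\mathrm e^{-(\omega+\sigma)/\underline\lambda}<1.\label{norm}
\end{align}

\subsection{A weak norm and its traces}

For $\phi\in H_0^N(0,1)$, $f\in L^2(0,1)$ and smooth $a$, set
\begin{align*}
\|\phi\|_N^2=\sum_{l=0}^Nc_l^2\|\phi^{(l)}\|^2,\qquad
\|f\|_*=\sup_{\phi\in H_0^N,\ \|\phi\|_N\le1}\int f\phi,\qquad
[a]=\sum_{l=0}^\infty c_l\|a^{(l)}\|_\infty,
\end{align*}
and let $\eta_N$ be the least constant with $\|\phi\|_N\le\eta_N\|\phi'\|_N$ for all $\phi\in H_0^{N+1}(0,1)$. Note that $[a]$ does not depend on $N$. Norms of vectors are formed by summing the squared norms of the components.

\begin{lem}\label{weak}
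We have $[a\tilde a]\le[a][\tilde a]$ and $\|af\|_*\le[a]\|f\|_*$. The quantity $[\mathrm e^{sx}]$ is finite for every real $s$, and $[\Sigma_{ik}]+[\Sigma_{ik}']$ is bounded on $\mathscr S$. Moreover, $\eta_N\to0$ as $N\to\infty$.
\end{lem}
\begin{proof}
Write $c_l=1/(l!\,\tilde M_l)$ with $\tilde M_l=4^lM_{l+1}/M_1$. The sequence $\tilde M$ is log-convex and quasi-analytic, and $\tilde M_0=1$. Hence $\tilde M_l\ge\tilde M_j\tilde M_{l-j}$, that is,
\begin{align}
\binom lj c_l\le c_jc_{l-j},\qquad\text{and in particular}\qquad l\,c_l\le c_1c_{l-1}.\label{sub}
\end{align}
The Leibniz rule now gives $[a\tilde a]\le[a][\tilde a]$ and
\begin{align*}
c_l\|(a\phi)^{(l)}\|\le\sum_{j\le l}c_j\|a^{(j)}\|_\infty\,c_{l-j}\|\phi^{(l-j)}\|.
\end{align*}
Young's convolution inequality yields $\|a\phi\|_N\le[a]\|\phi\|_N$, and the bound on $\|af\|_*$ follows by duality. Since $c_l\le c_1^l/l!$, the quantity $[\mathrm e^{sx}]$ is finite. From \eqref{S1} and $M_{l+1}\ge M_1M_l$ we get $[\Sigma_{ik}]\le B\sum_l4^{-l}$ and $[\Sigma_{ik}']\le BM_1\sum_l(l+1)4^{-l}$.

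For the last claim, take any sequence $\phi_N\in H_0^{N+1}$ with $\|\phi_N'\|_N=1$. For $l\le N$ we have $\|\phi_N^{(l)}\|_\infty\le\|\phi_N^{(l+1)}\|\le l!\,\tilde M_l$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges in each $C^l[0,1]$. The limit obeys the same bounds and all its derivatives vanish at $0$, so it is zero by the Denjoy--Carleman theorem. Thus $\phi_N\to0$ in each $C^l$. By \eqref{sub}, for every fixed $L\ge1$ and $N\ge L$,
\begin{align*}
\|\phi_N\|_N^2\le\sum_{l<L}c_l^2\|\phi_N^{(l)}\|^2+\frac{c_1^2}{L^2}\|\phi_N'\|_N^2.
\end{align*}
Letting $N\to\infty$ and then $L\to\infty$ gives $\|\phi_N\|_N\to0$.
\end{proof}

For $f\in L^2$ let $\phi_f\in H^{2N}\cap H_0^N$ solve $\mathcal L\phi_f=f$. The norm $\|\cdot\|_*$ comes from the inner product $\langle f,g\rangle_*=\int f\phi_g$, and $\|f\|_*=\|\phi_f\|_N$. The reflection $f\mapsto\check f$ is an isometry for it. Define
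\begin{align*}
G_0f=c_N\phi_f^{(N)}(0),\quad G_1f=(-1)^Nc_N\phi_f^{(N)}(1),\quad
\Gamma_0=\frac{G_0+\vartheta G_1}{\sqrt{1-\vartheta^2}},\quad \Gamma_1=\frac{G_1+\vartheta G_0}{\sqrt{1-\vartheta^2}}.
\end{align*}
Then $G_1f=G_0\check f$ and $\Gamma_1f=\Gamma_0\check f$. The next lemma shows that $\Gamma_0$ and $\Gamma_1$ play the role of boundary values. We write $\mathbf 1$ for the constant function and $\mathbf e(x)=x-\frac12$.

\begin{lem}\label{green}
For $f,g\in H^1(0,1)$,
\begin{align}
&\langle f',g\rangle_*+\langle f,g'\rangle_*=\Gamma_1f\,\Gamma_1g-\Gamma_0f\,\Gamma_0g,\label{G}\\
&\int Jf=c_N\sqrt{1-\vartheta^2}\;\Gamma_0f,\label{JG}\\
&\|f\|_*\le\eta_N\|f'\|_*\quad\text{if }\langle f,\mathbf 1\rangle_*=0.\label{P}
\end{align}
Moreover $\gamma:=\Gamma_0\mathbf 1\ne0$, and $h:=\|\mathbf 1\|_*^2/\gamma^2$ takes every positive value as $\vartheta$ ranges over $(-1,1)$.
\end{lem}
\begin{proof}
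We have $\langle f',g\rangle_*=-\int(\mathcal L\phi_f)\phi_g'$. Integrate the term of order $2l$ by parts $\min(l,N-1)$ times. There are no boundary terms, and
\begin{align*}
\langle f',g\rangle_*=c_N^2\int\phi_f^{(N+1)}\phi_g^{(N)}-\sum_{l<N}c_l^2\int\phi_f^{(l)}\phi_g^{(l+1)}.
\end{align*}
Adding the same identity with $f$ and $g$ exchanged leaves $c_N^2\big[\phi_f^{(N)}\phi_g^{(N)}\big]_0^1=G_1f\,G_1g-G_0f\,G_0g$, which equals the right-hand side of \eqref{G}. Likewise, moving all derivatives onto $J$ in $\int J\,\mathcal L\phi_f$ leaves only $-c_N^2\big[J^{(N-1)}\phi_f^{(N)}\big]_0^1=c_N(G_0f+\vartheta G_1f)$. This is \eqref{JG}.

If $\langle f,\mathbf 1\rangle_*=\int\phi_f=0$, then $\psi(x)=\int_0^x\phi_f$ belongs to $H_0^{N+1}$. Hence
$\|f\|_*^2=-\int f'\psi\le\|f'\|_*\,\eta_N\|\phi_f\|_N$, which is \eqref{P}.

Finally, reflection gives $\Gamma_1\mathbf 1=\gamma$ and $\Gamma_0\mathbf e=-\Gamma_1\mathbf e$. So \eqref{G} for the pair $(\mathbf e,\mathbf 1)$ reads
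\begin{align}
\|\mathbf 1\|_*^2=2\gamma\,\Gamma_1\mathbf e,\label{one}
\end{align}
and $\gamma\ne0$. The last claim follows from $\gamma^2=\frac{1+\vartheta}{1-\vartheta}(G_0\mathbf 1)^2$.
\end{proof}

For the usual $L^2$ norm and point values, the ratio defining $h$ is the length of the interval. In the weak norm we can make both $h$ and the Poincar\'e constant $\eta_N$ small, while the bounds on the couplings do not change.

\subsection{Removal of the counter-convecting couplings}

We treat two settings together and write $\langle\cdot,\cdot\rangle_\bullet$ for the inner product in either. The \emph{weak setting} is the one above. The \emph{$L^2$ setting} has the usual inner product and $\Gamma_0f=f(0)$, $\Gamma_1f=f(1)$. In both, \eqref{G} holds, $\Gamma_1f=\Gamma_0\check f$, and $\|af\|_\bullet\le[a]\|f\|_\bullet$.

We call a bounded linear operator $\mathcal I:L^2\to H^1$ a \emph{$\delta$-primitive} if, for all $f\in H^1$, all smooth $a$ and $\iota=0,1$,
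\begin{align}
\|\mathcal If\|_\bullet\le\delta\|f\|_\bullet,\quad
|\Gamma_\iota(a\,\mathcal If)|\le\delta\big([a]+[a']\big)\|f\|_\bullet,\quad
\|\mathcal I(f')-(\mathcal If)'\|_\bullet\le\delta\big(|\Gamma_0f|+|\Gamma_1f|\big).\label{prim}
\end{align}
Its defect is $\Pi f=f-(\mathcal If)'$.

\begin{lem}\label{primitive}
(i) In the weak setting, if $\eta_N\le2h$ and $h\le1$, there is a $10\sqrt h$-primitive with $\Pi=0$.

(ii) In the $L^2$ setting, for every $\delta>0$ there is a $\delta$-primitive with $\|\Pi f\|\le\delta\|f\|+C\|f\|_*$, where $C$ depends on $\delta$ and $N$.
\end{lem}
\begin{proof}
(i) By reflection $\langle\mathbf e,\mathbf 1\rangle_*=0$, so \eqref{P} gives $\|\mathbf e\|_*\le2h\|\mathbf 1\|_*$. Put $\Gamma_\pm=\frac12(\Gamma_1\pm\Gamma_0)$. Taking $g=\mathbf 1$ and $g=\mathbf e$ in \eqref{G} and using \eqref{one}, we obtain
\begin{align}
2\gamma\,\Gamma_-f=\langle f',\mathbf 1\rangle_*,\qquad
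\frac{\|\mathbf 1\|_*^2}{\gamma}\,\Gamma_+f=\langle f',\mathbf e\rangle_*+\langle f,\mathbf 1\rangle_*.\label{pm}
\end{align}
Since $\|\mathbf 1\|_*=\sqrt h\,|\gamma|$, it follows that
\begin{align}
|\Gamma_\iota f|\le h^{-1/2}\|f\|_*+\tfrac52h^{1/2}\|f'\|_*.\label{trace}
\end{align}
Let $\mathcal If$ be the antiderivative of $f$ with $\Gamma_+\mathcal If=0$. It exists and is unique because $\Gamma_+\mathbf 1=\gamma\neq0$. By the second identity in \eqref{pm}, the component of $\mathcal If$ along $\mathbf 1$ has norm at most $2h\|f\|_*$. By \eqref{P}, so has the orthogonal component. Thus $\|\mathcal If\|_*\le4h\|f\|_*$, which gives the first bound in \eqref{prim}. Next,
\begin{align*}
\|a\,\mathcal If\|_*\le4h[a]\|f\|_*,\qquad\|(a\,\mathcal If)'\|_*\le\big([a]+4h[a']\big)\|f\|_*,
\end{align*}
and \eqref{trace} gives the second bound. The third holds because $\mathcal I(f')-f=-\gamma^{-1}(\Gamma_+f)\mathbf 1$ has norm $\sqrt h\,|\Gamma_+f|$.

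(ii) Let $\hat f_k$ be the Fourier coefficients of $f$ on $(0,1)$. For an integer $P\ge\delta^{-2}$ set
\begin{align*}
\mathcal If=\sum_{|k|>P}\frac{\hat f_k}{2\pi\mathrm ik}\,\mathrm e^{2\pi\mathrm ikx}.
\end{align*}
As $\sum_{|k|>P}(2\pi k)^{-2}\le\delta^2$, we have $\|\mathcal If\|_\infty\le\delta\|f\|$, which gives the first two bounds. The Fourier coefficients of $f'$ are $2\pi\mathrm ik\hat f_k+f(1)-f(0)$, which gives the third. The defect $\Pi$ is the projection on the frequencies $|k|\le P$. Its estimate follows by approximating these finitely many trigonometric functions in $L^2$ by elements of $C_c^\infty(0,1)$.
\end{proof}

It is convenient to measure each component from its incoming end. We set $v_i=w_i$ for $i\le n$ and $v_i=\check w_i$ for $i>n$. For $\mu>0$ and a fixed mode, let
\begin{align*}
D_\mu=\mathrm{Diag}\{\mathrm e^{-\mu x}I_n,\ \mathrm e^{-\mu(1-x)}I_m\},\qquad z=D_\mu w,\qquad (a_{ik})=D_\mu\Sigma D_\mu^{-1}.
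\end{align*}
Given a $\delta$-primitive $\mathcal I$, define the corrected energy and the fluxes
\begin{align}
E=\|z\|_\bullet^2-\sum_{i,k:\ \lambda_i\lambda_k<0}\frac{2\langle z_i,a_{ik}\mathcal Iz_k\rangle_\bullet}{\lambda_i-\lambda_k},\qquad
\Theta_\iota=\sum_i|\lambda_i|\big(\Gamma_\iota(\mathrm e^{-\mu x}v_i)\big)^2.\label{E}
\end{align}
Let $\sigma_\bullet=\sigma$ in the $L^2$ setting. In the weak setting let $\sigma_\bullet=\sigma_*:=(n+m)\sup_{\mathscr S}\max_{i,k}[\Sigma_{ik}]$, which does not depend on $N$.

\begin{lem}\label{energy}
There is a constant $C_\mu$, depending only on $\mu$ and $\mathscr S$, such that $\big|E-\|z\|_\bullet^2\big|\le C_\mu\delta\|z\|_\bullet^2$ and, along any solution of \eqref{sys} in a fixed mode that is continuous in $H^1$ and continuously differentiable in $L^2$,
\begin{align}
\dot E\le-(2\mu\underline\lambda-2\sigma_\bullet-C_\mu\delta)\|z\|_\bullet^2+(1+C_\mu\delta)\Theta_0-(1-C_\mu\delta)\Theta_1+C_\mu\|z\|_\bullet\|\Pi z\|_\bullet.\label{Edot}
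\end{align}
In particular, $C_\mu$ does not depend on $N$, $\vartheta$ or $\delta$.
\end{lem}
\begin{proof}
By Lemma~\ref{weak}, $[a_{ik}]+[a_{ik}']$ is bounded in terms of $\mu$ and $\mathscr S$. Also $|\lambda_i-\lambda_k|\ge2\underline\lambda$ in the sum in \eqref{E}. This gives the first claim.

We have $\partial_tz_i+\lambda_iz_i'=F_i$ with $F_i=-\mu|\lambda_i|z_i+\sum_ka_{ik}z_k$, and $a_{ik}=\Sigma_{ik}$ when $\lambda_i\lambda_k>0$. Hence \eqref{G} gives
\begin{align}
\frac{d}{dt}\|z\|_\bullet^2\le\Theta_0-\Theta_1-2(\mu\underline\lambda-\sigma_\bullet)\|z\|_\bullet^2+2\sum_{\lambda_i\lambda_k<0}\langle z_i,a_{ik}z_k\rangle_\bullet.\label{basic}
\end{align}
Fix $i,k$ with $\lambda_i\lambda_k<0$, and write $a=a_{ik}$ and $g=a\,\mathcal Iz_k$. Applying \eqref{G} to $\langle z_i',g\rangle_\bullet$ yields
\begin{align*}
\frac d{dt}\langle z_i,g\rangle_\bullet={}&(\lambda_i-\lambda_k)\langle z_i,a(z_k-\Pi z_k)\rangle_\bullet\\
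&+\lambda_i\langle z_i,a'\mathcal Iz_k\rangle_\bullet+\langle F_i,g\rangle_\bullet+\langle z_i,a\,\mathcal IF_k\rangle_\bullet\\
&-\lambda_i\big(\Gamma_1z_i\,\Gamma_1g-\Gamma_0z_i\,\Gamma_0g\big)-\lambda_k\big\langle z_i,a\big(\mathcal I(z_k')-(\mathcal Iz_k)'\big)\big\rangle_\bullet.
\end{align*}
By \eqref{prim}, the second line is at most $C_\mu\delta\|z\|_\bullet^2$ in absolute value, and the third is at most $C_\mu\delta(\|z\|_\bullet^2+\Theta_0+\Theta_1)$. In $\dot E$, the first line cancels the last sum in \eqref{basic}, up to a term bounded by $C_\mu\|z\|_\bullet\|\Pi z\|_\bullet$.
\end{proof}

\subsection{The high-gain loop}

In closed loop and in a fixed mode, each $v_i$ satisfies
\begin{align}
\partial_tv_i+|\lambda_i|\partial_xv_i=f_i,\qquad v_i(0)=b_i+\int Kv_i,\label{v}
\end{align}
where $f_i$ is $(\Sigma w)_i$ or its reflection, and $b=\big((Q-Q_0)w^-(0),(R-R_0)w^+(1)\big)$. Let
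\begin{align*}
\Phi_{\rm in}=\sum_i|\lambda_i|v_i(0)^2,\qquad \Phi_{\rm out}=\sum_i|\lambda_i|v_i(1)^2.
\end{align*}
By \eqref{S3} and \eqref{norm}, $\sum_i|\lambda_i|b_i^2\le q^2\Phi_{\rm out}$. For $j=1,\dots,N$ define
\begin{align}
\Psi_j=\partial_x^{N-j}(\partial_x+\kappa)^{j-1}\Psi,\qquad \xi_{ij}=\int\Psi_jv_i,\qquad Z=\kappa\sum_{i,j}\xi_{ij}^2.
\end{align}

\begin{lem}\label{gain}
We have
\begin{align}
\kappa^{2N}\sum_i\Big(\int\Psi v_i\Big)^2\le4^{N-1}\kappa Z.\label{out}
\end{align}
Moreover, there is a constant $C$, independent of $\kappa$ and of the mode, such that along classical closed-loop solutions
\begin{align}
\dot Z\le-\frac{\underline\lambda\kappa}2Z-(1-\mathrm e^{-\nu})\Phi_{\rm in}+(q^2+3\mathrm e^{-\nu})\Phi_{\rm out}+\frac C\kappa\big(\|w\|^2+\kappa^{2N}\|w\|_*^2\big).\label{Zdot}
\end{align}
\end{lem}
\begin{proof}
Expanding $\kappa^{N-1}=\big((\partial_x+\kappa)-\partial_x\big)^{N-1}$ gives $\kappa^{N-1}\Psi=\sum_j(-1)^{N-j}\binom{N-1}{j-1}\Psi_j$, and \eqref{out} follows.

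By \eqref{J}, $\Psi_j(0)=1$ and $\Psi_j(1)=\beta:=(-1)^{N-1}\vartheta\mathrm e^{-\nu}$. From $\Psi_{j+1}'=\Psi_j'+\kappa\Psi_j$ and $\Psi_N'+\kappa\Psi_N=(\partial_x+\kappa)^N\Psi$ we get
\begin{align*}
\Psi_j'=\Psi^{(N)}+\kappa\sum_{l<j}\Psi_l,\qquad K=-\kappa\sum_{j=1}^N\Psi_j.
\end{align*}
Fix $i$, omit it from the notation, and write $\lambda=|\lambda_i|$. For $j=0,\dots,N$ put $y_j=v(0)-\beta v(1)+\kappa\sum_{l\le j}\xi_l$. Then \eqref{v} gives $y_N=b-\beta v(1)$ and
\begin{align*}
\dot\xi_j=\lambda y_{j-1}+g_j,\qquad g_j=\lambda\int\Psi^{(N)}v+\int\Psi_jf.
\end{align*}
Since $2\kappa\xi_jy_{j-1}=y_j^2-y_{j-1}^2-\kappa^2\xi_j^2$, the sum over $j$ telescopes. With Young's inequality,
\begin{align}
\frac d{dt}\,\kappa\sum_j\xi_j^2\le\lambda(y_N^2-y_0^2)-\frac{\underline\lambda\kappa^2}2\sum_j\xi_j^2+\frac2{\underline\lambda}\sum_jg_j^2.\label{tel}
\end{align}
Furthermore,
\begin{align*}
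y_N^2-y_0^2=b^2-v(0)^2-2\beta v(1)\big(b-v(0)\big)\le(1+|\beta|)b^2-(1-|\beta|)v(0)^2+2|\beta|v(1)^2.
\end{align*}
After summation over $i$, this gives the flux terms of \eqref{Zdot}, because $|\beta|\le\mathrm e^{-\nu}$ and $q<1$.

It remains to bound $g_j$. Let $0\le l\le N-1$, and let $\psi$ be a fixed smooth function whose derivatives of order less than $l$ vanish at both ends. Take a smooth cutoff $\zeta$ that equals $0$ within distance $1/\kappa$ of the ends, equals $1$ at distance at least $2/\kappa$ from them, and satisfies $|\zeta^{(k)}|\le C\kappa^k$ for $k\le N$. Taylor's formula and the Leibniz rule give $\|(1-\zeta)\psi\|\le C\kappa^{-l-1/2}$ and $\|\zeta\psi\|_N\le C\kappa^{N-l-1/2}$. Therefore
\begin{align}
\kappa^l\Big|\int\psi u\Big|\le C\kappa^{-1/2}\big(\|u\|+\kappa^N\|u\|_*\big),\qquad u\in L^2.\label{interp}
\end{align}
Now $\Psi_j$ is a combination, with binomial coefficients, of the functions $\kappa^l\Psi^{(N-1-l)}$ with $l\le j-1$, and \eqref{interp} applies to $\psi=\Psi^{(N-1-l)}$. It also applies to $\psi=\Psi^{(N)}$ with $l=0$. By Lemma~\ref{weak}, $\|f\|\le C\|w\|$ and $\|f\|_*\le C\|w\|_*$. Hence $g_j^2\le C\kappa^{-1}(\|w\|^2+\kappa^{2N}\|w\|_*^2)$, and summing \eqref{tel} over $i$ gives \eqref{Zdot}.
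\end{proof}

\subsection{Proof of Theorem \ref{main}}

We choose the parameters one after another, with $\kappa$ last. All constants are uniform on $\mathscr S$, and those in Steps 1 to 4 are independent of $\kappa$.

\emph{Step 1: the weights.} By \eqref{norm} there are $\mu>0$ and $\omega_1$ with $q<\mathrm e^{-\mu}$ and $\omega<\omega_1<\mu\underline\lambda-\sigma$. Choose $\varsigma\in(0,1)$ so small that
\begin{align}
\frac{1+\varsigma}{1-\varsigma}\le\mathrm e^{2\epsilon},\qquad(1+\varsigma)\omega<\omega_1,\qquad(1+2\varsigma)q^2<(1-\varsigma)\mathrm e^{-2\mu}.\label{vs}
\end{align}
Then choose $\nu$ so large that $\nu\underline\lambda-\sigma_*\ge\omega_1+1$ and
\begin{align}
(1+2\varsigma)(1-\mathrm e^{-\nu})\ge1+\varsigma,\qquad(1+2\varsigma)(q^2+3\mathrm e^{-\nu})\le(1-\varsigma)\mathrm e^{-2\mu}.\label{nu}
\end{align}

\emph{Step 2: the weak energy.} Let $C_\nu$ be the constant of Lemma~\ref{energy} for the weight $\nu$. It does not depend on $N$, so by Lemma~\ref{weak} we can fix $N$ with $\eta_N\le1$ and $10C_\nu\sqrt{\eta_N}\le\varsigma$. By Lemma~\ref{green} we can fix $\vartheta$ with $h=\eta_N$. Let $E_*$ be the energy \eqref{E} in the weak setting, with weight $\nu$ and the operator of Lemma~\ref{primitive}(i). By \eqref{JG}, $\Gamma_0(\mathrm e^{-\nu x}v_i)$ is a fixed multiple of $\int\Psi v_i$. So \eqref{Edot} and \eqref{out} give, for some $C_*>0$,
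\begin{align}
\kappa^{2N}\dot E_*\le-2\omega_1\kappa^{2N}\|D_\nu w\|_*^2+C_*\kappa Z.\label{A1}
\end{align}

\emph{Step 3: the $L^2$ energy.} Choose $\delta>0$ with $C_\mu\delta\le\varsigma$ and $3C_\mu\delta\le2(\mu\underline\lambda-\sigma-\omega_1)$. Let $E_0$ be the energy \eqref{E} in the $L^2$ setting, with weight $\mu$ and the operator of Lemma~\ref{primitive}(ii). Here $\Theta_0=\Phi_{\rm in}$, $\Theta_1=\mathrm e^{-2\mu}\Phi_{\rm out}$ and $\|z\|\|\Pi z\|\le2\delta\|z\|^2+C\|w\|_*^2$. Hence
\begin{align}
\dot E_0\le-2\omega_1\|D_\mu w\|^2+(1+\varsigma)\Phi_{\rm in}-(1-\varsigma)\mathrm e^{-2\mu}\Phi_{\rm out}+C\|w\|_*^2.\label{A2}
\end{align}

\emph{Step 4: the Lyapunov functional.} Let $\alpha=\underline\lambda/(4C_*)$ and
\begin{align*}
V_{\mathscr X}=E_0+\alpha\kappa^{2N}E_*+(1+2\varsigma)Z,\qquad
W=\|D_\mu w\|^2+\alpha\kappa^{2N}\|D_\nu w\|_*^2,\qquad \overline V=W+(1+2\varsigma)Z.
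\end{align*}
The functional $\overline V$ does not depend on the mode, and Lemma~\ref{energy} gives
\begin{align}
(1-\varsigma)\overline V\le V_{\mathscr X}\le(1+\varsigma)\overline V.\label{equiv}
\end{align}
By Lemma~\ref{weak}, $\|w\|^2+\kappa^{2N}\|w\|_*^2\le CW$. We add \eqref{A2}, $\alpha$ times \eqref{A1}, and $1+2\varsigma$ times \eqref{Zdot}. The flux terms have a nonpositive sum by \eqref{nu}, so
\begin{align*}
\dot V_{\mathscr X}\le-\Big(2\omega_1-\frac C\kappa\Big)W-\frac{\underline\lambda\kappa}4(1+2\varsigma)Z.
\end{align*}
By \eqref{vs} we can now fix $\kappa$ so large that $\dot V_{\mathscr X}\le-2\omega(1+\varsigma)\overline V\le-2\omega V_{\mathscr X}$.

\emph{Step 5: the jumps.} In each mode we have obtained $V_{\mathscr X}(w(t))\le\mathrm e^{-2\omega t}V_{\mathscr X}(w(0))$ for initial data in the domain of the generator. Since $V_{\mathscr X}$ is continuous on $L^2$, Lemma~\ref{wp} extends this to all data in $L^2$. At a jump the state is unchanged, so by \eqref{vs} and \eqref{equiv} the functional is multiplied by at most $\mathrm e^{2\epsilon}$. Therefore
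\begin{align*}
V_{\mathscr X(t)}(w(t))\le\mathrm e^{-2\omega t+2\epsilon\mathcal N(t)}V_{\mathscr X(0)}(w_0).
\end{align*}
As $\overline V$ is equivalent to $\|w\|^2$, this proves (i). For (ii), take $\omega'>\omega$ satisfying \eqref{cond} and $\epsilon>0$ with $\tau^\star(\mathrm e^{p\epsilon}-1)\le p(\omega'-\omega)$. Apply (i) with $\omega'$ and use \eqref{poisson}.

\emph{Step 6: the explicit kernel.} For (iii) we repeat the proof with
\begin{align*}
c_0=\dots=c_{N-1}=0,\qquad c_N=1,\qquad\vartheta=0,\qquad[a]:=\sum_l\frac{\|a^{(l)}\|_\infty}{l!}.
\end{align*}
Then $\mathcal L=(-1)^N\partial_x^{2N}$, and \eqref{Jexp} solves $\mathcal LJ=0$ with \eqref{J}. Only Lemma~\ref{weak} and the choice of $h$ in Step 2 need a new argument.

The new $[\cdot]$ is submultiplicative and finite on exponentials, and $[\Sigma_{ik}]+[\Sigma_{ik}']$ is bounded because $\varrho>1$. The orthonormal Legendre polynomials on $(0,1)$ satisfy
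\begin{align*}
\int_0^xp_k=d_{k+1}p_{k+1}-d_kp_{k-1},\qquad d_k=\frac1{2\sqrt{4k^2-1}},\qquad k\ge1.
\end{align*}
If $\phi\in H_0^l$ with $l\ge1$, then $\phi^{(l)}$ is orthogonal to $p_0,\dots,p_{l-1}$, so $\|\phi^{(l-1)}\|\le2d_l\|\phi^{(l)}\|\le\|\phi^{(l)}\|/l$. It follows that $\eta_N\le1/(N+1)$ and that, for $\phi\in H_0^N$,
\begin{align*}
\|(a\phi)^{(N)}\|\le\sum_{j\le N}\binom Nj\frac{(N-j)!}{N!}\|a^{(j)}\|_\infty\|\phi^{(N)}\|\le[a]\,\|\phi^{(N)}\|.
\end{align*}
Thus Lemma~\ref{weak} holds. Finally $\phi_{\mathbf 1}=x^N(1-x)^N/(2N)!$, so
\begin{align*}
\gamma=\frac{N!}{(2N)!},\qquad\|\mathbf 1\|_*^2=\frac{(N!)^2}{(2N)!\,(2N+1)!},\qquad h=\frac1{2N+1}.
\end{align*}
Hence $\eta_N\le2h$, and Step 2 goes through for any $N$ with $10C_\nu\sqrt h\le\varsigma$. This completes the proof of Theorem~\ref{main}.\hfill$\square$

\section{Counterexamples}

In this section we prove Theorem~\ref{neg} and show that condition \eqref{cond} cannot be improved for laws of the type \eqref{law}.

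\subsection{Proof of Theorem \ref{neg}}

The idea is that the random time of a jump creates variance in a region that the inputs cannot reach soon enough.

Let $S_1,S_2$ be the semigroups of the two modes with zero inputs. Their generators differ by the bounded operator $A\Delta$. Both $S_1(t)$ and $\Delta$ preserve nonnegative functions, so the Dyson--Phillips series gives $S_2(t)\ge S_1(t)\ge0$ in the pointwise order. The same holds for the adjoints.

For $T>0$ to be chosen, fix $\rho\in C_c^1(0,T)$ with $\rho\ge0$ and $\rho=1$ on $[T/4,3T/4]$. Define
\begin{align*}
\mathcal T_i\phi=\int_0^T\rho(\theta)\,S_i(\theta)^*\Delta^{\mathsf T}S_{3-i}(T-\theta)^*\phi\,d\theta,\qquad i=1,2,
\end{align*}
and let $\mathcal T_0$ be the same integral with both semigroups replaced by $S_1$. Then $\mathcal T_i\ge\mathcal T_0\ge0$, and $\mathcal T_0$ does not depend on $A$. We will find $T$, a subspace $\mathcal H\subset L^2$, a nonzero $\phi_0\ge0$ in $\mathcal H$ and $\mathfrak a>0$, all independent of $A$, such that:
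\begin{enumerate}
\item[(H1)] the functions of $\mathcal H$ vanish within distance $T$ of each actuated end;
\item[(H2)] $\mathcal T_1$ and $\mathcal T_2$ map $\mathcal H$ into itself;
\item[(H3)] $\mathcal T_0\phi_0\ge\mathfrak a\phi_0$.
\end{enumerate}

We first show that these properties imply \eqref{lower}. Let $\phi\in\mathcal H$, and suppose that the mode at time $s$ is $i$. By (H1) and the finite speed of propagation, $\langle\phi,w(s+T)\rangle$ does not depend on the inputs applied after time $s$. If exactly one jump occurs in $(s,s+T]$, at time $s+\theta$, this quantity equals
\begin{align*}
Y(\theta)=\langle\phi,S_{3-i}(T-\theta)S_i(\theta)w(s)\rangle.
\end{align*}
The function $Y$ is $C^1$, with $Y'(\theta)=(-1)^iA\langle\phi,S_{3-i}(T-\theta)\Delta S_i(\theta)w(s)\rangle$. This is clear when $w(s)$ lies in the common domain of the generators, and follows in general by density. Integrating by parts gives
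\begin{align*}
\Big|\int_0^T\rho'Y\,d\theta\Big|=A\,|\langle\mathcal T_i\phi,w(s)\rangle|.
\end{align*}
Let $\Omega^s$ be the event of exactly one jump in $(s,s+T]$. Given $\mathcal F_s$, the probability of $\Omega^s$ with the jump in $s+d\theta$ is $\mathrm e^{-T}d\theta$. By the Cauchy--Schwarz inequality,
\begin{align}
\mathbb E\big[1_{\Omega^s}\langle\phi,w(s+T)\rangle^2\,\big|\,\mathcal F_s\big]=\mathrm e^{-T}\int_0^TY^2d\theta\ge\mathfrak bA^2\langle\mathcal T_i\phi,w(s)\rangle^2,\qquad\mathfrak b=\frac{\mathrm e^{-T}}{\int_0^T\rho'^2d\theta}.\label{step}
\end{align}
On $\Omega^0\cap\Omega^T\cap\dots\cap\Omega^{(k-1)T}$ the modes $i_0,i_1,\dots$ at the times $0,T,\dots$ alternate, so they are deterministic. By (H2) we may apply \eqref{step} $k$ times, backward in time. With (H3) and $w_0\ge0$ we obtain
\begin{align*}
\|\phi_0\|^2\,\mathbb E\|w(kT)\|^2\ge(\mathfrak bA^2)^k\langle\mathcal T_{i_0}\cdots\mathcal T_{i_{k-1}}\phi_0,w_0\rangle^2\ge(\mathfrak a^2\mathfrak bA^2)^k\langle\phi_0,w_0\rangle^2.
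\end{align*}
Since $\langle\phi_0,w_0\rangle>0$, this gives \eqref{lower}. It remains to verify (H1)--(H3). Functions are extended by zero below.

\emph{Case (a).} Choose $x_0$, $\chi_0>0$ and $T$ such that $\operatorname{supp}\chi\subset[2T,1-2T]$ and $\chi\ge\chi_0$ on $[x_0-T,x_0+T]$. Let $\mathcal H$ consist of the functions supported in $[T,1-T]$. Then (H1) holds. So does (H2), because $\mathcal T_i\phi$ is supported within distance $T$ of $\operatorname{supp}\chi$. Let both components of $\phi_0$ be the indicator of $\{|x-x_0|<T/4\}$. Since $(S_1(t)^*\phi)^\pm(x)=\phi^\pm(x\pm t)$,
\begin{align*}
(\mathcal T_0\phi_0)^\pm(x)=\int_0^T\rho(\theta)\,\chi(x\pm\theta)\,\phi_0^\mp\big(x\pm(2\theta-T)\big)\,d\theta.
\end{align*}
For $|x-x_0|<T/4$, the last factor equals $1$ on a $\theta$-interval of length $T/4$ contained in $[T/4,3T/4]$. Thus (H3) holds with $\mathfrak a=\chi_0T/4$.

\emph{Case (b).} Take $T=1/4$, and let $\mathcal H$ consist of the $\phi$ with $\operatorname{supp}\phi^+\subset[0,2T]$ and $\operatorname{supp}\phi^-\subset[0,T]$. Only the end $x=1$ is actuated, so (H1) holds. With $A_1=0$ and $A_2=A$, the adjoint semigroup $S_i^*$ solves
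\begin{align*}
\partial_t\phi^+=\partial_x\phi^++A_i\phi^-,\qquad\partial_t\phi^-=-\partial_x\phi^-,\qquad\phi^-(0)=\phi^+(0),\qquad\phi^+(1)=0.
\end{align*}
For $\phi\in\mathcal H$, the second component $\psi$ of $S_{3-i}(T-\theta)^*\phi$ is therefore supported in $[0,2T]$. Applying $\Delta^{\mathsf T}$ gives $(\psi,0)$. After a further time $\theta\le T$, the second component is supported in $[0,\theta]$ and the first in $[0,2T]$. This proves (H2).

To check (H3), identify $\phi$ with the function on $(-1,1)$ equal to $\phi^+(x)$ for $x>0$ and to $\phi^-(-x)$ for $x<0$. Then $S_1(t)^*\phi(x)=\phi(x+t)$ and $\Delta^{\mathsf T}\phi(x)=1_{x>0}\,\phi(-x)$. Let $\phi_0$ be the indicator of $\{|x|<T/4\}$. For $|x|<T/4$,
\begin{align*}
\mathcal T_0\phi_0(x)=\int_0^T\rho(\theta)\,1_{x+\theta>0}\,\phi_0(T-2\theta-x)\,d\theta\ge\frac T4,
\end{align*}
as in case (a). This completes the proof of Theorem~\ref{neg}.\hfill$\square$

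\subsection{Sharpness of the reflection condition}

Let $n=m=1$, $qr>0$ and $B\ge\sigma$. The set $\mathscr S$ contains the mode with $\Lambda^\pm=\underline\lambda$, $\Sigma=\sigma I_2$, $Q=Q_0+q$ and $R=R_0+r$. Apply \eqref{law} to this mode, with the integrals replaced by arbitrary bounded linear functionals of $w\in L^2$. The closed loop has a nonzero solution $\mathrm e^{(\sigma+\underline\lambda s)t}\big(\alpha_1\mathrm e^{-sx},\alpha_2\mathrm e^{-s(1-x)}\big)$ exactly when an entire $2\times2$ determinant vanishes at $s$. By the Riemann--Lebesgue lemma, this determinant equals $1-qr\,\mathrm e^{-2s}+o(1)$ as $|\operatorname{Im}s|\to\infty$, uniformly in vertical strips. By Rouch\'e's theorem it has zeros whose real parts tend to $\frac12\log(qr)$. Decay at rate $\omega$ therefore forces $qr\le\mathrm e^{-2(\omega+\sigma)/\underline\lambda}$, which is \eqref{cond} up to the case of equality.

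\section{Conclusions}

We constructed a static, mode-independent, two-sided boundary feedback for Markov-jumping $n+m$ hyperbolic systems with quasi-analytic couplings and spatially constant speeds. When one reflection is known, it achieves any prescribed mean-square decay rate on any prescribed bounded set of speeds, couplings and jump rates. The counterexamples show that such a statement fails in every non-quasi-analytic class, and that it fails with one actuated end, even for controllers that observe the mode.

These results settle a question of feasibility. The gains and the overshoot constant produced by the proof are very large, and we have neither optimized them nor tested the law numerically. Their true growth with the size of the uncertainty remains open, as do the cases of output feedback and of speeds that vary in space.

\end{document}
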